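\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\dg}{dg}

\title{Communication versus synchronisation in semiring matrix closure and typed Bruhat decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Communication versus synchronisation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Elimination algorithms in the bulk-synchronous parallel (BSP) model share a trade-off. On $p$ processors, with computation cost $O(n^3/p)$, communication cost $O(n^2/p^\alpha)$ comes with $O(p^\alpha)$ supersteps, where $1/2\le\alpha\le2/3$. This trade-off is known for LU decomposition and matrix closure, and was recently obtained for Bruhat decomposition. We ask whether it is inherent. For matrix closure over arbitrary idempotent closed semirings, it is not: $O(p^{\alpha/2}\log^2 n)$ supersteps suffice whenever $0\le\alpha\le2/3$ and $n\ge p^2$. The exponent is optimal, since every straight-line algorithm valid in all such semirings needs $\Omega(p^{\alpha/2}/\sqrt{\log p})$ supersteps. If processors keep no data between supersteps, or read only a bounded number of whole submatrices per superstep, the lower bound rises to $\Omega(p^\alpha/\log p)$. These lower bounds also hold for Bruhat decomposition over any field by \emph{typed} algorithms: those whose operations make sense for blocks of arbitrary sizes and do not break down at the identity matrix.
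\end{abstract}

\section{Introduction}

To find a Bruhat decomposition of a non-singular $n\times n$ matrix $A$ is, in an equivalent form, to find a lower-triangular $L$, an upper-triangular $U$ and a permutation matrix $P$ with
\[
LAU=P.
\]
Evtushevskaya-Konovalova and Tiskin \cite{ET} give a BSP algorithm for this problem whose computation, communication and synchronisation costs are
\begin{equation}\label{e-classical}
W=O(n^3/p),\qquad H=O(n^2/p^\alpha),\qquad S=O(p^\alpha),\qquad \tfrac12\le\alpha\le\tfrac23 .
\end{equation}
For a generic matrix $A=I-X$, we have $P=I$ and $UL=I+X+X^2+\cdots$. This sum, the \emph{closure} $X^*$, is defined over any closed semiring. Computing it is the algebraic path problem, for which Gaussian elimination gives the same costs \eqref{e-classical} \cite{T01}.

The relation $HS=\Theta(n^2)$ cannot be improved by rescheduling Gaussian elimination \cite{SCKD}. We study whether it can be improved by a different algorithm. Throughout, closed semirings have idempotent addition, and their multiplication need not be commutative. A \emph{semiring algorithm} is a straight-line program that computes $X^*$ in every closed semiring. Our first result halves the exponent of $p$ in the synchronisation cost.

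\begin{theorem}\label{t-upper}
Let $0\le\alpha\le2/3$ and $n\ge p^2$. There is a semiring algorithm with
\[
W=O(n^3/p),\qquad H=O(n^2/p^\alpha),\qquad S=O(p^{\alpha/2}\log^2n).
\]
\end{theorem}

Our second result is a lower bound that allows any dependency graph, any recomputation and unlimited local work. It also covers \emph{typed Bruhat algorithms}, defined in Subsection~\ref{s-classes}. In these, every value has a row index and a column index, values are combined as matrix blocks would be, and no division by zero occurs at $A=I$. Subtraction and cancellation are allowed.

\begin{theorem}\label{t-lower}
Let $2\le p\le n$. Every semiring algorithm, and every typed Bruhat algorithm over any field, satisfies the following.
\begin{enumerate}
\item[(a)] $HS^2=\Omega(n^2/\log p)$.
\item[(b)] If processors keep no data between supersteps, then $HS=\Omega(n^2/\log p)$.
\item[(c)] If in superstep $s$ each processor reads values from at most $d_s$ different diagonal positions, then $\bigl(H+\sum_s d_s^2\bigr)S=\Omega(n^2/\log p)$.
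\end{enumerate}
\end{theorem}

Thus, for $p^2\le n\le p^{O(1)}$, the optimal number of supersteps of a semiring algorithm with communication $O(n^2/p^\alpha)$ is $p^{\alpha/2}$, up to factors polylogarithmic in $p$. At the communication cost of matrix multiplication, this is $p^{1/3}$ instead of $p^{2/3}$.

A submatrix that meets the diagonal in $d$ positions has at least $d^2$ entries. Hence (c) gives $HS=\Omega(n^2/\log p)$ whenever each processor reads $O(1)$ whole submatrices per superstep. To beat \eqref{e-classical} by more than a logarithmic factor, an algorithm in either class must therefore both keep data locally and send diagonal entries apart from their blocks. Ours does both.

Logarithms are binary. In the algorithm, the matrix is padded with zeros, and all sizes and numbers of blocks are rounded to powers of two.

\section{Existing work}

The BSP model is due to Valiant \cite{V}. Closed semirings and matrix closure are described in \cite{AHU}; for applications, including program analysis, see Tarjan \cite{Tar}. Tiskin obtained \eqref{e-classical} for matrix closure \cite{T01} and for generic pairwise elimination \cite{T07}. The strip-recursive algorithm of \cite{ET} extends it to Bruhat decomposition. For shortest paths, $O(\log p)$ supersteps suffice \cite{T01}, but that algorithm uses special properties of the $(\min,+)$ semiring.

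The closest lower bounds are those of Solomonik, Carson, Knight and Demmel \cite{SCKD}. They prove $HS=\Omega(n^2)$ and $WS^2=\Omega(n^3)$ for schedules of the dependency graph of Gaussian elimination. By Theorem~\ref{t-upper}, neither bound extends to all semiring algorithms. Over fields, there are algorithms of polylogarithmic depth, such as those of Csanky \cite{Cs} and Kaltofen and Pan \cite{KP}; Le Gall \cite{LG} gives distributed versions. They add values with different indices, for example to form a trace, and are not typed.

Nesting of closure operations is measured by star height, introduced by Eggan \cite{Eg}. The semiring half of our Lemma~\ref{l-capture} adapts the witness-word arguments of McNaughton \cite{McN} and of Ehrenfeucht and Zeiger \cite{EZ}. Its field half is in the spirit of Reutenauer's theorem on inversion height \cite{Re}. Height alone does not bound $S$, since a processor can nest arbitrarily many operations in one superstep. We combine it with a random restriction, a technique from circuit complexity going back to Subbotovskaya \cite{Su}. Our algorithm cuts long paths at selected vertices, as do Ullman and Yannakakis \cite{UY} for reachability. Unlike theirs, it must account for all paths, including those that repeat vertices.

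\section{Bulk Synchronous Parallelism}

\subsection{The BSP model}

As in \cite{ET}, there are $p$ processors with local memories, and a global memory, which initially holds the input. A word is one scalar. In a superstep, each processor reads words from the global memory, computes, and writes words back. A written word can be read from the next superstep on. Let $w_s$ be the largest number of operations performed by a processor in superstep $s$, and $h_s$ the largest number of words that a processor reads or writes in it. The costs of an algorithm with $S$ supersteps are
\[
W=\sum_{s=1}^S w_s,\qquad H=\sum_{s=1}^S h_s .
\]

\subsection{Semiring algorithms and typed algorithms}\label{s-classes}

We consider straight-line programs, whose operations (\emph{gates}) are assigned to processors and supersteps in advance. Each use of a constant is a separate gate. Each read is also a gate: it copies an input, or a gate of an earlier superstep.

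In a \emph{closed semiring}, countable sums exist and are associative, commutative and idempotent, and multiplication distributes over them. We write $a^*=1+a+a^2+\cdots$. A semiring algorithm uses the constants $0,1$ and the operations $+$, $\cdot$, ${}^*$.

The languages over the letters $x_{ij}$ form a closed semiring under union and concatenation. In it, $(X^*)_{ij}$ is the set of \emph{paths} from $i$ to $j$, that is, of words $x_{v_0v_1}x_{v_1v_2}\cdots x_{v_{l-1}v_l}$ with $v_0=i$, $v_l=j$ and $l\ge0$. Vertices may repeat. Given values for the letters in a closed semiring, the map sending a language to the sum of its words preserves all three operations. Therefore, a program is a semiring algorithm if and only if it is correct for languages.

\begin{definition}
A program is \emph{typed} if each gate and input has a type $(i,j)$ such that:
\begin{itemize}
\item entry $(i,j)$ of an input or output matrix has type $(i,j)$;
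\item non-zero constants have \emph{diagonal} types $(i,i)$;
\item a sum, difference or read has the same type as each of its operands;
\item a product has operands of types $(i,j)$, $(j,k)$, and has type $(i,k)$;
\item an inverse or closure has the same type as its operand, and this type is diagonal.
\end{itemize}
\end{definition}

These rules say that the program makes sense when input $(i,j)$ is a block of size $n_i\times n_j$, for arbitrary $n_1,n_2,\dots$

\begin{definition}
A \emph{typed Bruhat algorithm} over a field is a typed program with field constants and operations $+$, $-$, $\cdot$, ${}^{-1}$, that computes triangular $L,U$ with $LAU=I$ for a matrix $A$ of indeterminates, and never inverts zero when run on $A=I$.
\end{definition}

For an algorithm with zero tests, the definition refers to the branch taken by a matrix of indeterminates. Gaussian and Gauss--Jordan elimination with diagonal pivots are of this kind, under any blocking that uses classical matrix products.

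\begin{lemma}\label{l-typed}
Every semiring algorithm can be made typed by deleting gates and replacing gates with constants.
\end{lemma}

\begin{proof}
Evaluate the program on languages. Replace each gate of value $0$ or $1$ by that constant, and delete the gates that no longer lead to an output. For each remaining non-constant gate $g$, induction from the outputs gives words $\beta,\gamma$ with $\beta g\gamma\subseteq(X^*)_{ij}$ for some $i,j$. So all words of $g$ are paths from the end of $\beta$ to the start of $\gamma$. Take this pair as the type of $g$. The rules hold because only paths with matching ends concatenate to a path, and the empty path has equal ends.
\qed
\end{proof}

For a semiring algorithm, Theorem~\ref{t-lower}(c) refers to these types.

\subsection{BSP matrix multiplication and block recursion}

Two matrices of size $m=\Omega(p^{1/2})$ over a semiring can be multiplied with $W=O(m^3/p)$, $H=O(m^2/p^{2/3})$, $S=O(1)$ \cite{MT}. We use the following standard recursion on a matrix $C$ split into four equal blocks:
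\begin{equation}\label{e-rec}
\begin{gathered}
E_1=\mathcal E(C_{11}),\qquad E_2=\mathcal E(C_{22}+C_{21}E_1C_{12}),\\
\mathcal E(C)=\begin{pmatrix}E_1+E_1C_{12}E_2C_{21}E_1\;&E_1C_{12}E_2\\ E_2C_{21}E_1&E_2\end{pmatrix}.
\end{gathered}
\end{equation}
If $\mathcal E(C)=C^*$ at the leaves, then $\mathcal E(C)=C^*$ at the root. Suppose that the root has size $m$, and there are $q$ leaves of size $\Omega(p^{1/2})$. At depth $i$, there are $O(2^i)$ products of size $m/2^i$. Hence the total cost outside the leaves is
\begin{equation}\label{e-inner}
W=O(m^3/p),\qquad H=O(m^2/p^{2/3}),\qquad S=O(q).
\end{equation}
The leaves must be processed one after another. If each is read in full by one processor, they add $q(m/q)^2=m^2/q$ to the communication cost. This term is the source of \eqref{e-classical}.

\section{Diagonal-update algorithm}

We will send the $q$ pivot blocks to $q$ different processors at once, before any of them has been updated. This costs $m^2/q^2$. When the turn of a block comes, its processor reads only the updated diagonal, and writes only a diagonal. One such pass does not compute the closure, but we show that $O(\log m)$ passes do.

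We work with languages. All computations below are typed, so entry $(i,j)$ of any computed matrix consists of paths from $i$ to $j$. A matrix \emph{contains} a path if the appropriate entry does. We write $\dg(C)$ for the diagonal part of $C$, and $C[Z]$ for its principal submatrix on an index set $Z$.

\subsection{Levels and windows}\label{s-windows}

Let $X$ have size $m$. Partition its indices into consecutive \emph{groups} $Z_1,\dots,Z_q$ of size $k=m/q$.

\begin{definition}
A matrix has \emph{level} $t$ if it contains every path with at most $t$ distinct vertices, including the empty paths.
\end{definition}

A computed matrix of level $m$ equals $X^*$. The matrix $\dg(X)^*$ has level $1$. If $M$ has level $t$, then $N=(I+X)M(I+X)$ contains every path with at most $t$ distinct interior vertices. Cutting a path at each visit to its first vertex, we see that $\dg(N)^*N$ has level $t+1$. So $O(1)$ matrix products give level $50$.

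From now on, let $M$ have level $t\ge50$, and let $B=M^2$. A pass will produce a matrix of level $\lfloor 1.02\,t\rfloor$. To analyse it, fix a path whose vertex set $Y$ satisfies $t<|Y|\le1.02\,t$. The following notions belong to the analysis only.

Repeatedly cut off the shortest prefix with $t$ distinct vertices, and call these prefixes \emph{segments}. Join the segments in consecutive pairs, called \emph{windows}, numbered $1,2,\dots$ What is left is a \emph{tail}: at most one segment, followed by a path with fewer than $t$ distinct vertices. The matrix $B$ contains the tail, and every subpath of two consecutive segments.

Let $\sigma_a$ be the set of vertices that occur in both segments of window $a$. For each $v\in\sigma_a$, fix an occurrence $v_a^-$ in the first segment and an occurrence $v_a^+$ in the second. Write $[y,z]$ for the subpath between occurrences $y$ and $z$. Whenever these occurrences are defined,
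\begin{equation}\label{e-switch}
B\text{ contains }[u_a^-,v_a^+]\text{ and }[u_a^+,v_{a+1}^-].
\end{equation}

A segment misses fewer than $|Y|/50$ vertices of $Y$, so $\sigma_a$ misses fewer than $|Y|/25$. Hence there is a $j$ with
\begin{equation}\label{e-colour}
|(Y\cap Z_j)\setminus\sigma_a|<\tfrac1{25}\,|Y\cap Z_j| .
\end{equation}
Choose one such $j$ as the \emph{colour} of window $a$. Any two windows of colour $j$ share a vertex of $Z_j$, so they are joined by a closed subpath. This is why diagonal entries will be enough.

\subsection{Processing a pivot block}

Let $Z$ be a group. The \emph{pivot procedure} takes $C=B[Z]$ and a diagonal matrix $\Lambda$ on $Z$, and returns a diagonal matrix $D$. We could take $D=\dg((C+\Lambda)^*)$, but its cost $\Theta(k^3)$ is too high for one processor. Instead, we partition $Z$ into $r=k^{1/2}$ equal \emph{cells} and proceed as follows.

\paragraph{1. Initialisation.} Set $F_0=\Lambda+\Lambda\dg(C)\Lambda$.

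\paragraph{2. Iteration.} For $i=0,\dots,r-1$, compute the diagonal matrices $G_i$ and $F_{i+1}$ given by
\begin{align*}
G_i[Q]&=\dg\bigl((C[Q]+F_i[Q])^*\bigr)\quad\text{for each cell }Q,\\
F_{i+1}&=F_i+\Lambda\dg(CG_iC)\Lambda .
\end{align*}

\paragraph{3. Output.} Return $D=\dg(C)+\dg(C)F_r\dg(C)$.

\medskip
Each iteration takes $O(r(k/r)^3+k^2)$ operations, with the closures found by sequential elimination. The total is $O(k^{5/2})$.

\begin{lemma}\label{l-pivot}
Let $Z=Z_j$. Take any $N\ge1$ windows of colour $j$, and renumber them $1,\dots,N$ in path order. Suppose that $\Lambda$ contains $[u_a^+,u_{a+1}^-]$ for all $a<N$ and $u\in Z\cap\sigma_a\cap\sigma_{a+1}$. Then $D$ contains $[z_1^-,z_N^+]$ for some $z\in Z\cap\sigma_1\cap\sigma_N$.
\end{lemma}

\begin{proof}
Let $\tau_a=Z\cap\sigma_{a-1}\cap\sigma_a\cap\sigma_{a+1}$, omitting terms with an index outside $1,\dots,N$. By \eqref{e-colour}, $\tau_a$ misses less than $3/25$ of $Y\cap Z$. Call a cell $Q$ \emph{good} for $a$ if
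\[
|(Y\cap Q)\setminus\tau_a|<\tfrac14\,|Y\cap Q| .
\]
The cells that are not good for $a$ hold less than $12/25<1/2$ of $Y\cap Z$. Therefore, any two windows have a common good cell. If $Q$ is good for up to four windows, then their sets $\tau_a$ have a common vertex in $Q$.

For $a<b$, let $\beta(a,b)$ be the number of cells that are good for some window strictly between $a$ and $b$. We claim that
\begin{equation}\label{e-claim}
\text{if }\beta(a,b)\le i\text{ and }u\in\tau_a\cap\tau_b,\text{ then }F_i\text{ contains }[u_a^+,u_b^-].
\end{equation}
Note that $u\in\sigma_{a+1}\cap\sigma_{b-1}$. If $b=a+1$, the subpath is in $\Lambda$. If $b=a+2$, it is in $\Lambda\dg(C)\Lambda$ by \eqref{e-switch}. In both cases it is in $F_0$, and so in every $F_i$.

For $b\ge a+3$, we have $\beta(a,b)\ge1$, and we use induction on $i$. Choose a cell $Q$ that is good for $a+1$ and $b-1$. Let
\[
a+1=c_0<c_1<\dots<c_l=b-1,\qquad l\ge1,
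\]
be all the windows in this range for which $Q$ is good. The cell $Q$ counts towards $\beta(a,b)$ but not towards $\beta(c_{e-1},c_e)$, so $\beta(c_{e-1},c_e)\le i-1$ for $e=1,\dots,l$.

For each $e$, choose a vertex in $Q\cap\tau_{c_{e-1}}\cap\tau_{c_e}$. Use the same vertex $v$ for $e=1$ and $e=l$; this involves at most four windows. By induction, $F_{i-1}[Q]$ contains the closed subpath at the $e$-th chosen vertex from window $c_{e-1}$ to window $c_e$. By \eqref{e-switch}, $C[Q]$ contains the subpath within window $c_e$ that joins it to the next one. Hence $G_{i-1}$ contains $[v_{a+1}^+,v_{b-1}^-]$. Now $[u_a^+,u_b^-]$ equals
\[
[u_a^+,u_{a+1}^-]\,[u_{a+1}^-,v_{a+1}^+]\,[v_{a+1}^+,v_{b-1}^-]\,[v_{b-1}^-,u_{b-1}^+]\,[u_{b-1}^+,u_b^-],
\]
which belongs to $\Lambda_{uu}C_{uv}(G_{i-1})_{vv}C_{vu}\Lambda_{uu}$. This proves \eqref{e-claim}.

Finally, choose $z\in\tau_1\cap\tau_N$. If $N=1$, then $\dg(C)$ contains $[z_1^-,z_1^+]$. Otherwise $\beta(1,N)\le r$, so $\dg(C)F_r\dg(C)$ contains $[z_1^-,z_N^+]$.
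\qed
\end{proof}

\subsection{Recursive scheme}

Put $B^{(0)}=B$. For $j=1,\dots,q$, let $D_j$ be the result of the pivot procedure on the \emph{original} block $B[Z_j]$ and the \emph{updated} diagonal $\Lambda_j=\dg(B^{(j-1)}[Z_j])$. Extend $D_j$ by zeros to size $m$, and put
\begin{equation}\label{e-update}
B^{(j)}=B^{(j-1)}+B^{(j-1)}D_jB^{(j-1)} .
\end{equation}

\begin{lemma}\label{l-pass}
The matrix $M'=BB^{(q)}B^2$ has level $\lfloor1.02\,t\rfloor$.
\end{lemma}

\begin{proof}
All the factors contain the empty paths, so $M'$ contains everything in $B^2$, including the paths with at most $t$ distinct vertices. Consider the path fixed in Subsection~\ref{s-windows}. We show by induction on $j$ that, if $a<b$ and all windows strictly between $a$ and $b$ have colour at most $j$, then
\[
B^{(j)}\text{ contains }[u_a^+,v_b^-]\quad\text{for all }u\in\sigma_a,\ v\in\sigma_b .
\]
For $j=0$, we have $b=a+1$, and this is \eqref{e-switch}. Let $j\ge1$. If no window strictly between $a$ and $b$ has colour $j$, the subpath is already in $B^{(j-1)}$. Otherwise, let $c$ and $d$ be the first and last such windows. By induction, $\Lambda_j$ satisfies the hypothesis of Lemma~\ref{l-pivot} for the sequence of all windows of colour $j$ from $c$ to $d$. So $D_j$ contains $[z_c^-,z_d^+]$ for some $z\in\sigma_c\cap\sigma_d$. Also by induction, $B^{(j-1)}$ contains $[u_a^+,z_c^-]$ and $[z_d^+,v_b^-]$. The statement follows from \eqref{e-update}.

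If the path has at most one window, it is in $B^2$. Otherwise, let $b$ be its last window, and take any $u\in\sigma_1$, $v\in\sigma_b$. Then $[u_1^+,v_b^-]$ is in $B^{(q)}$. The part before $u_1^+$, the rest of window $b$, and the tail are each in $B$.
\qed
\end{proof}

We do not form all the matrices $B^{(j)}$. A pass runs as follows.

\paragraph{1. Distribution.} Compute $B=M^2$. In one superstep, processor $j$ reads $B[Z_j]$, for all $j\le q$. It keeps this block during the pass.

\paragraph{2. Elimination.} Run recursion \eqref{e-rec} on $B$, with the groups as leaves. At leaf $j$, processor $j$ reads the diagonal of the argument, applies the pivot procedure, and writes the diagonal of the result.

\paragraph{3. Completion.} Compute $B^{(q)}=B+B\,\mathcal E(B)\,B$, and then $M'$.

\medskip
To justify step 3, consider a call on the groups $Z_i,\dots,Z_j$ whose argument is the corresponding principal submatrix of $B^{(i-1)}$. We claim that its result $E$, extended by zeros, satisfies $B^{(j)}=B^{(i-1)}+B^{(i-1)}EB^{(i-1)}$. At a leaf, this is \eqref{e-update}. At an inner node, write $R=B^{(i-1)}$. By induction, the first half of the groups turns $R$ into $R'=R+RE_1R$, and the second call in \eqref{e-rec} receives the corresponding submatrix of $R'$. The second half then gives
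\[
R'+R'E_2R'=R+R\bigl(E_1+(I+E_1R)E_2(I+RE_1)\bigr)R .
\]
The matrix in the outer brackets is the one returned by \eqref{e-rec}.

\subsection{Cost analysis}

We now prove Theorem~\ref{t-upper}. Step 1 adds $k^2$ to the communication cost. Each of the $q$ leaves adds $O(k^{5/2})$ to the computation cost and $O(k)$ to the communication cost. Together with \eqref{e-inner}, a pass costs
\begin{equation}\label{e-pass}
W=O\Bigl(\frac{m^3}p+qk^{5/2}\Bigr),\qquad H=O\Bigl(\frac{m^2}{p^{2/3}}+\frac{m^2}{q^2}+m\Bigr),\qquad S=O(q).
\end{equation}
Since $\lfloor1.02\,t\rfloor\ge1.01\,t$ for $t\ge50$, Lemma~\ref{l-pass} gives the closure of a matrix of size $m$ in $O(\log m)$ passes.

To keep this logarithm out of $W$ and $H$, apply \eqref{e-rec} to the $n\times n$ input with $\ell=\log n$ leaves. Compute the closure at each leaf by the method above, with
\[
m=n/\ell,\qquad q=p^{\alpha/2},\qquad k=n/(\ell q).
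\]
As $n\ge p^2$, we have $k=\Omega(p^{1/2})$, as required for \eqref{e-inner}. There are $O(\ell^2)$ passes in all. Summing \eqref{e-pass} over them and adding the outer recursion, we get
\[
W=O\Bigl(\frac{n^3}p+n^{5/2}\Bigr),\qquad H=O\Bigl(\frac{n^2}{p^{2/3}}+\frac{n^2}{p^\alpha}+n\log n\Bigr),\qquad S=O(p^{\alpha/2}\log^2n).
\]
For $n\ge p^2$ and $\alpha\le2/3$, these are the stated bounds. \qed

\section{Lower bounds}

Let $\Pi$ be a typed semiring algorithm or a typed Bruhat algorithm; by Lemma~\ref{l-typed}, this covers both cases of Theorem~\ref{t-lower}. In the second case, write $A=I-X$ and extend the field to its algebraic closure. We will restrict $\Pi$ to a random set of indices, and show that each superstep can account for only a few of them.

\subsection{Restricted programs}

Let $Y$ be a non-empty set of indices. An input is \emph{supported on $Y$} if $x_{ij}=0$ unless $i,j\in Y$. We obtain the program $\Pi_Y$ by deleting:
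\begin{itemize}
\item all inputs and gates whose type is not in $Y\times Y$, and all zero constants;
\item recursively, every product with a deleted operand, and every sum, difference or read whose operands are all deleted.
\end{itemize}
Deleted operands of surviving gates, and deleted outputs, are read as zero. For $Y'\subseteq Y$, we have $(\Pi_Y)_{Y'}=\Pi_{Y'}$. The \emph{ancestors} of a gate include the gate itself. A gate is \emph{defined} at an input if none of its ancestors inverts zero.

\begin{lemma}\label{l-restrict}
Let a gate $g$ of $\Pi$ be defined at an input supported on $Y$. If $g$ is deleted, it has the same value as at $X=0$, and this value is zero unless $g$ has type $(k,k)$ with $k\notin Y$. If $g$ survives, it is defined in $\Pi_Y$ and has the same value there.
\end{lemma}

\begin{proof}
Use induction on the gates. An input of off-diagonal type with an index outside $Y$ is zero, and a product of such a type has a factor of such a type. Hence all gates of these types are zero. A gate of type $(k,k)$ with $k\notin Y$ is therefore determined by the constants and $x_{kk}=0$. A deleted product of type in $Y\times Y$ has a zero factor, and a deleted sum, difference or read of such a type has only zero operands. Finally, a deleted operand of a surviving gate has its type in $Y\times Y$, so it is zero.
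\qed
\end{proof}

In particular, $\Pi_Y$ is defined at $X=0$, and the lemma also applies to $\Pi_Y$ in place of $\Pi$. In the semiring case, the value of a surviving gate in $\Pi_Y$ consists of those of its words that stay within $Y$. In the field case, let $\mathcal C_Y$ be the set of inputs supported on $Y$ with $\det(I-X)=0$. This is an irreducible variety, because the determinant is an irreducible polynomial. Also, $\mathcal C_{Y'}\subseteq\mathcal C_Y$ for $Y'\subseteq Y$.

\begin{definition}
A gate of $\Pi_Y$ \emph{captures} $Y$ if:
\begin{itemize}
\item in the semiring case,ery path within $Y$ is a contiguous subword of some word in its value;
\item in the field case, it is undefined at every point of $\mathcal C_Y$.
\end{itemize}
Here values and ancestors are taken in $\Pi_Y$.
\end{definition}

A capturing gate has an input among its ancestors. Otherwise, its value would be $0$ or $1$ in the semiring case, and it would be undefined at $X=0$ in the field case.

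\begin{lemma}\label{l-capture}
Some gate of $\Pi_Y$ captures $Y$. If $g$ captures $Y$ and $\emptyset\ne Y'\subseteq Y$, then some ancestor of $g$ in $\Pi_Y$ survives in $\Pi_{Y'}$ and captures $Y'$.
\end{lemma}

\begin{proof}
\emph{Semiring case.} For $i\in Y$, the output $(X^*)_{ii}$ captures $Y$.

Say that a gate \emph{misses} a path if the path is not a contiguous subword of any word in the gate's value in $\Pi_Y$. Let $g'$ be a minimal ancestor of $g$ that misses no path within $Y'$. It is not an input, a constant or a read. Suppose that two operands miss paths $w_1$ and $w_2$ within $Y'$, respectively. Then their sum and product miss any path $w_1zw_2$, where $z$ is a connecting edge. So $g'=f^*$ for a gate $f$ of some type $(i,i)$, and $f$ misses a non-empty path $w_0$ within $Y'$.

Let $w$ be any path within $Y'$, and extend it to a path $w_0z_1wz_2w_0$ within $Y'$. This path occurs in a concatenation of words of $f$. Each of its two copies of $w_0$ must have a boundary between words of $f$ in its interior. All such boundaries are at vertex $i$, so $i\in Y'$, and $g'$ survives in $\Pi_{Y'}$. The part between the two boundaries is a word of $f^*$ that stays within $Y'$ and includes $w$. Hence $g'$ captures $Y'$.

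\emph{Field case.} The inputs at which a given gate is undefined form a Zariski-closed set. On inputs supported on $Y$, the program $\Pi$ is defined on a dense open set, since it is defined at $X=0$. There, by Lemma~\ref{l-restrict}, the matrices $L,A,U$ have no non-zero entries between $Y$ and its complement. So the outputs of $\Pi_Y$ satisfy $L[Y]A[Y]U[Y]=I$ as rational functions, and hence wherever they are all defined. This equation fails at every point of $\mathcal C_Y$. By irreducibility, one output is undefined on all of $\mathcal C_Y$.

Now let $g'$ be a minimal ancestor of $g$ that is undefined in $\Pi_Y$ on all of $\mathcal C_{Y'}$. By irreducibility, its operands are defined on a dense open subset $O$ of $\mathcal C_{Y'}$. So $g'=f^{-1}$, and $f$ vanishes on $O$. But $f$ is non-zero at $X=0$. By Lemma~\ref{l-restrict}, $f$ survives in $\Pi_{Y'}$ and vanishes on $O$ in that program too. Then $g'$ survives in $\Pi_{Y'}$, where it is undefined on $O$, and hence on its closure $\mathcal C_{Y'}$.
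\qed
\end{proof}

\subsection{Progress in one superstep}

For a processor $r$ and a superstep $s$, define a graph $\Gamma_{r,s}$ on the indices. Its edges are the off-diagonal types of the words that $r$ reads in supersteps $1,\dots,s$ in case (a) of Theorem~\ref{t-lower}, and in superstep $s$ alone in cases (b) and (c). Let $\Delta_{r,s}$ be the set of indices $i$ such that $r$ reads a word of type $(i,i)$ in superstep $s$.

\begin{lemma}\label{l-descent}
Let $Y_0$ be a set of indices. Suppose that, for all $r$ and $s$, the subgraph of $\Gamma_{r,s}$ induced on $Y_0$ has a vertex cover of size at most $c_s$. Put $e_s=1$ in cases (a) and (b), and $e_s=\max_r|\Delta_{r,s}\cap Y_0|$ in case (c). Then
\[
|Y_0|\le\sum_{s=1}^S(c_s+e_s).
\]
\end{lemma}

\begin{proof}
Let $g$ capture $Y\subseteq Y_0$. Define its \emph{time} $s$ as the last superstep in which an ancestor of $g$ in $\Pi_Y$ is a read. Such a read exists, since $g$ depends on an input. Call an ancestor \emph{local} if it reaches $g$ without passing through a further read. Local ancestors are on the processor $r$ of $g$. All reads of superstep $s$ among the ancestors are local, because a further read would come in a later superstep.

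We show how to remove at most $c_s+e_s$ indices from $Y$ so that the remaining set is empty, or is captured by a gate of smaller time. Starting from $Y_0$ and repeating proves the lemma, since each time occurs at most once. Below, we stop as soon as the set becomes empty.

In case (c), remove the vertex cover for $\Gamma_{r,s}$ and the set $\Delta_{r,s}\cap Y$. This deletes every read by $r$ in superstep $s$. So the ancestor of $g$ given by Lemma~\ref{l-capture} has smaller time.

In cases (a) and (b), first remove the vertex cover, leaving a set $Y'$. Lemma~\ref{l-capture} gives an ancestor $g'$ that captures $Y'$. Suppose that its time is still $s$; then $g'$ is on processor $r$. The reads among its local ancestors in $\Pi_{Y'}$ belong to supersteps $1,\dots,s$, and in case (b) to superstep $s$. By the choice of $Y'$, they all have diagonal types.

A surviving gate of off-diagonal type is either a read or has a surviving operand of off-diagonal type. So all local ancestors of $g'$ have diagonal types. By the typing rules, they all have the type $(i,i)$ of $g'$. Removing $i$ deletes them, including all the reads of superstep $s$ on which $g'$ depends. A second application of Lemma~\ref{l-capture} gives a gate of smaller time.
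\qed
\end{proof}

\subsection{Cost analysis}

We now prove Theorem~\ref{t-lower}. Put $g_s=H$ in case (a), $g_s=h_s$ in case (b), and $g_s=h_s+d_s^2$ in case (c). Let $G=\sum_sg_s$. In each case, we must show that
\[
GS=\Omega(n^2/\log p).
\]
The output depends on every input entry, so $G\ge H\ge n^2/p\ge n$. In particular, the bound holds if $S\ge p$. Assume that $S<p$, and let $\lambda=\log(8pS)$, so that $3\le\lambda=O(\log p)$.

Let $m=\lfloor n^2/(24G)\rfloor\le n$. Include each index in $Y_0$ independently with probability $\theta=m/n$. Since $m$ is an integer, it is a median of $|Y_0|$. Thus $|Y_0|\ge m$ with probability at least $1/2$.

Consider a graph with at most $h$ edges, and let $\nu=\lceil6\theta^2h+\lambda\rceil$. The probability that $Y_0$ contains $\nu$ of its edges with pairwise disjoint ends is at most
\[
\binom h\nu\theta^{2\nu}\le\Bigl(\frac{e\theta^2h}\nu\Bigr)^{\nu}\le2^{-\lambda}=\frac1{8pS}.
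\]
If it does not, the ends of a maximal matching form a vertex cover of the induced subgraph, of size at most $12\theta^2h+2\lambda$. We apply this to each $\Gamma_{r,s}$, with $h=H$ in case (a) and $h=h_s$ otherwise. In case (c), the same estimate for single indices shows that, except with probability at most $1/(8pS)$,
\[
|\Delta_{r,s}\cap Y_0|\le6\theta d_s+\lambda\le3\theta^2d_s^2+3+\lambda .
\]

There are at most $2pS$ exceptional events, of total probability at most $1/4$. So some $Y_0$ with $|Y_0|\ge m$ avoids them all. In each of the three cases, Lemma~\ref{l-descent} gives
\[
m\le\sum_{s=1}^S\bigl(12\theta^2g_s+4\lambda\bigr)=\frac{12m^2G}{n^2}+4\lambda S\le\frac m2+4\lambda S .
\]
Therefore $n^2/(24G)<m+1\le9\lambda S$, and $GS\ge n^2/(216\lambda)$. \qed

\section{Conclusion}

For matrix closure over arbitrary idempotent closed semirings, with $n\ge p^2$ and communication between $n^2/p^{2/3}$ and $n^2$, the optimal trade-off is $HS^2=n^2$, up to factors polylogarithmic in $n$. It is attained with computation cost $O(n^3/p)$. The classical trade-off $HS=n^2$ is optimal, up to a factor $\log p$, for semiring algorithms and typed Bruhat algorithms that keep no local data or read $O(1)$ whole submatrices per processor and superstep. In particular, no such typed algorithm improves on the trade-off of \cite{ET} by more than this factor.

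Our algorithm may produce the same path many times, so it relies on idempotence and does not compute Bruhat decompositions. For unrestricted typed Bruhat algorithms, and for closure in semirings without idempotence, the optimal exponent of $p$ in the synchronisation cost remains open between $\alpha/2$ and $\alpha$. Our lower bounds do not cover field algorithms that are not typed, such as those based on Strassen's multiplication.

\end{document}
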